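\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\E}{\mathbb{E}}

\title{On Classification Influence, Effective Dimension and the Number of Parameters Influence Functions Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Influence functions are often computed on the last layers of a network only. Kounavis, Dia and Ramazanli justify this when the dominant eigenvalues and eigenvectors of the inverse Hessian belong to those layers. In this paper we remove both assumptions by adding selected parameters to the classifier, and we determine how many are needed. For every positive definite Hessian of effective dimension $d$, a set of $d+O(r/\varepsilon^2)$ parameters, with adjusted damping, reproduces a matrix of influence values to spectral accuracy $\varepsilon$. Here $r$ is the stable rank of the corresponding parameter changes. For mean square accuracy, $d+O(1/\varepsilon^2)$ parameters suffice, however many training and test points there are. Earlier spectral guarantees, for both parameter selection and random projection, multiply $d$ by $\varepsilon^{-2}$. Our construction is deterministic, and we show that both terms of the bound are necessary, the first with its coefficient of one.
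\end{abstract}

\section{Introduction}

Influence functions [2][3] estimate how the loss at a test point responds to the weight of a training point. They involve the inverse Hessian of the entire model, which is too large to keep for modern networks. Kounavis, Dia and Ramazanli [1] split the model into a large featurizer and a small classifier, and differentiate with respect to the classifier only. Their Theorem 1 says that the resulting \emph{classification influence} is accurate under assumptions on the eigenvalues and eigenvectors of the Hessian. It gives no error rate, and no guarantee when the assumptions fail. We keep their formula, which inverts a principal submatrix of the Hessian, and allow two changes:

\begin{itemize}
    \item Some parameters of the featurizer may join those of the classifier.
    \item The diagonal Hessian entries of the added parameters may be lowered. For a damped Hessian, this means that these parameters receive less damping.
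\end{itemize}

We ask how many parameters are then needed for a prescribed accuracy. The answer involves the effective dimension $d$ of the Hessian, which counts the classifier parameters and the directions whose curvature exceeds the damping. We obtain the following results:

\begin{itemize}
    \item For every positive definite Hessian and every collection of gradients, $d+O(r/\varepsilon^2)$ parameters reduce the spectral error of classification influence by a factor $\varepsilon$, where $r$ is the ratio of the trace to the norm of the error matrix. A sharper form is our main result, Theorem \ref{t:main}. Nothing is assumed about eigenvalue gaps or eigenvectors, and there are no logarithmic factors.
    \item With $d+O(1/\varepsilon^2)$ parameters, the root mean square error over training and test points is at most $\varepsilon$, in units of self-influence. The signs of most large influence values are therefore preserved (Corollary \ref{c:mean}).
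    \item For the uniform guarantee studied by Hu et al.\ [4], the known bound $O(d/\varepsilon^2)$ improves to $d+O(1+d'/\varepsilon^2)$. Here $d'\le d$, and $d'$ is small when the spectrum has a wide gap around the damping level (Corollary \ref{c:uniform}).
    \item The bounds are optimal in the worst case, even if any matrix at all may replace the inverse of the submatrix (Theorem \ref{t:lower}). Applied to graphs, they remove the logarithm from the minor sparsifiers of Li and Schild [11] (Corollary \ref{c:graph}).
\end{itemize}

\section{Preliminaries and notation}

A model with $\mu$ parameters is trained on points $z_1,\ldots,z_n$ with loss $\mathcal{L}$. We write $\hat\theta$ for the trained parameters, $g_z=\nabla_\theta\mathcal{L}(z,\hat\theta)$ for the gradient at a point $z$, and $H$ for the Hessian of the empirical risk, including any regularization or damping. As in [1], $H$ is positive definite. The influence functions of a training point $z_p$ are:

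\begin{equation}
I_{up}(z_p)=-H^{-1}g_{z_p},\qquad I_{loss}(z_t,z_p)=-g_{z_t}^\top H^{-1}g_{z_p}
\end{equation}

We call $g_z^\top H^{-1}g_z$ the self-influence of $z$. The parameter indices are divided into a classifier set $\C$ of size $\mu_\C$, which may be empty, and a featurizer set $\F$. For an index set $K$, $H_{KK}$ is the principal submatrix of $H$ on $K$, and $X_K$ consists of the rows of $X$ in $K$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral (for vectors, Euclidean) and Frobenius norms. The symbol $\preceq$ is the positive semidefinite order, and $^+$ is the pseudoinverse. All constants in $O(\cdot)$ are absolute.

\begin{defn}
\label{d:damping}
(Damping and effective dimension). A damping of $H$ is a diagonal matrix $\Omega$, zero on $\C$ and positive on $\F$, such that $H_0=H-\Omega\succeq0$. The associated effective dimension is:
\begin{equation}
d=\tr(H_0H^{-1})=\mu-\tr(\Omega H^{-1})
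\end{equation}
For a matrix $X$ with $\mu$ rows, and for a vector $g$, we set:
\begin{equation}
V(X)=X^\top H^{-1}\Omega H^{-1}X,\qquad v(g)=g^\top H^{-1}\Omega H^{-1}g
\end{equation}
\end{defn}

A damping always exists, since we may place the smallest eigenvalue of $H$ on the diagonal of $\F$. We fix one. From $\Omega\preceq H$ we get $\Omega^{1/2}H^{-1}\Omega^{1/2}\preceq I$, and so $d\ge\mu_\C$. When the columns of $X$ are gradients, $V(X)$ is the Gram matrix of the featurizer parts of the vectors $I_{up}$, weighted by $\Omega$. The stable rank of these vectors is $\tr V(X)/\|V(X)\|$.

The usual case is $H=F+\lambda I$, where $F\succeq0$ is a Gauss--Newton matrix, a Fisher matrix or the Hessian of a convex risk. We then take $\Omega=\lambda$ on $\F$, which gives:

\begin{equation}
\label{e:dlambda}
d=d_\lambda+\lambda\sum_{j\in\C}(H^{-1})_{jj}\le d_\lambda+\mu_\C,\qquad d_\lambda=\tr\big(F(F+\lambda I)^{-1}\big)
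\end{equation}

\section{Existing theory of influence on fewer parameters}

Let $\Gamma_\C$ be the inverse of $H_{\C\C}$, padded with zeros to size $\mu\times\mu$. The classification influence of [1] is $-g_{z_t}^\top\Gamma_\C\, g_{z_p}$. Its errors on the columns of $X$ form the matrix:

\begin{equation}
\Delta(X)=X^\top(H^{-1}-\Gamma_\C)X
\end{equation}

Theorem 1 of [1] starts from a diagonalization $H=Q^\top\operatorname{diag}(\Lambda_\C,\Lambda_\F)\,Q$, in which the first block column of the orthogonal matrix $Q$ has blocks $Q_\C$ and $\beta$. It expresses the ratio of the classification influence to $I_{loss}$ through two remainders, one of which is $\mathcal{T}_1=\beta^\top\Lambda_\F\beta$. The ratio is near one when the remainders are negligible. The following lemma, which uses only classical facts about Schur complements, puts this in the terms we need.

\begin{lem}
\label{l:schur}
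(On the error of classification influence). For every $X$:
\begin{equation}
\label{e:schur}
0\preceq V(X)\preceq\Delta(X)\preceq X^\top H^{-1}X
\end{equation}
Moreover, if $\|\beta\|<1$, then $\|H^{-1}-\Gamma_\C\|\le\|\Lambda_\F^{-1}\|+\|\mathcal{T}_1\|\,\|\Lambda_\C^{-1}\|^2/(1-\|\beta\|^2)$.
\end{lem}

\begin{proof}
The matrix $H-H\Gamma_\C H$ vanishes outside the block $\F\times\F$, where it equals the Schur complement $S$ of $H_{\C\C}$ in $H$. The corresponding Schur complement in $H_0\succeq0$ is $S-\Omega_{\F\F}$. Hence $\Omega\preceq H-H\Gamma_\C H\preceq H$, and conjugating by $H^{-1}X$ gives (\ref{e:schur}).

Next, $g^\top(H^{-1}-\Gamma_\C)g$ is the minimum of $(H^{-1}g-c)^\top H(H^{-1}g-c)$ over vectors $c$ supported on $\C$. Write $Qg=(g_1,g_2)$ and choose $c_\C=Q_\C^{-1}\Lambda_\C^{-1}g_1$. The value at this $c$ is $\|\Lambda_\F^{-1/2}g_2-\Lambda_\F^{1/2}\beta Q_\C^{-1}\Lambda_\C^{-1}g_1\|^2$. The last claim follows from the Cauchy--Schwarz inequality and $Q_\C^\top Q_\C=I-\beta^\top\beta$.
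\end{proof}

The hypotheses of [1] are thus conditions for $\Delta(X)$ to be small. Our bounds are in terms of the smaller matrix $V(X)$, and they hold whether or not those conditions are met.

The closest result for influence functions without such hypotheses is due to Hu, Hu, Ma and Zhao [4]. For $H=F+\lambda I$, they show that a random projection to dimension $O((d_\lambda+\log(1/\delta))/\varepsilon^2)$ gives, with probability $1-\delta$, an approximate inverse $\Gamma$ such that:

\begin{equation}
\label{e:hu}
|g^\top(\Gamma-H^{-1})g'|\le\varepsilon\sqrt{g^\top F^+g}\,\sqrt{g'^\top F^+g'}\qquad\text{for all } g,g'\in\operatorname{range}(F)
\end{equation}

Their bound for test gradients outside the range of $F$ uses a dimension of order $\operatorname{rank}(F)/\varepsilon^2$. The projection mixes all parameters. The deterministic sparsification theorem of Batson, Spielman and Srivastava [5], in the stable rank form of Cohen, Nelson and Woodruff [6], can be substituted in the argument of [4]. It yields (\ref{e:hu}) with $O(d_\lambda/\varepsilon^2)$ actual parameters.

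It is also known that lowering the damping compensates for compression. This has been shown in expectation for determinantal sampling [7][10], asymptotically for dense sketches [8], and for averages of Gaussian sketches of size at least $1.5d_\lambda$ [9]. We know of no earlier bound for a single set of parameters in which the effective dimension and the accuracy enter additively.

Our proof borrows several ideas. Deleting and reweighting a coordinate change an inverse along the same rank one direction, a fact used for graphs by Li and Schild [11] and by Bravo-Hermsdorff and Gunderson [12]. Barrier functions for sparsification come from [5], and minimizing over the position of the barrier comes from the regularization view of [13]. Such potentials are used to drive weights to zero in [14]. That pruning at a stationary point has only a second order cost is the principle of [15]. What we add is a potential which controls the inverse itself, in a dimension-free way, and keeps the effective dimension from drifting upward.

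\section{Extended classification influence}

\begin{defn}
\label{d:selection}
(Selection and extended classification influence). A selection is a pair $(K,\Omega')$, where $\C\subseteq K\subseteq\{1,\ldots,\mu\}$ and $\Omega'$ is diagonal, zero on $\C$, and satisfies $0<\Omega'_{jj}\le\Omega_{jj}$ on $\F$. We denote by $\Gamma$ the inverse of $(H_0+\Omega')_{KK}$, padded with zeros. The extended classification influence is:
\begin{equation}
I_{loss}^{(K)}(z_t,z_p)=-g_{z_t}^\top\,\Gamma\,g_{z_p}
\end{equation}
\end{defn}

The inverse exists because $H_0+\Omega'\succeq cH$ for some $c>0$. Evaluating $I_{loss}^{(K)}$ requires derivatives with respect to the parameters in $K$ only. For $K=\C$ it is the classification influence of [1].

Some change of damping is unavoidable. Take $\C=\emptyset$, $H=\Omega=I$ and a unit gradient with equal entries. Then $d=0$, yet with $\Omega'=\Omega$ the error is $1-|K|/\mu$.

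Three lemmas precede the main theorem. The first describes the two moves from which a selection is built.

\begin{lem}
\label{l:moves}
(On deleting and relaxing a parameter). Let $(K,\Omega')$ be a selection. For $j\in K$ put:
\begin{equation}
\omega_j=\Omega'_{jj}\Gamma_{jj},\qquad D_j=\frac{\Gamma e_je_j^\top\Gamma}{\Gamma_{jj}},\qquad f_j=\tr(H_0D_j)
\end{equation}
\begin{itemize}
    \item[(a)] We have $0\le f_j\le1$, and:
    \begin{equation}
    \label{e:sums}
    \sum_{j\in K}\omega_j=|K|-\tr(H_0\Gamma),\qquad\sum_{j\in K}\omega_jD_j=\Gamma\Omega'\Gamma=\Gamma-\Gamma H_0\Gamma
    \end{equation}
    \item[(b)] Deleting $j\in K\setminus\C$ from $K$ replaces $\Gamma$ by $\Gamma-D_j$.
    \item[(c)] If $0<h\le\omega_j$, lowering $\Omega'_{jj}$ by $h/((1+h)\Gamma_{jj})$ gives a selection and replaces $\Gamma$ by $\Gamma+hD_j$. We call this relaxing $j$ by $h$.
    \item[(d)] If $v(g)=0$, then $\Gamma g=H^{-1}g$.
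\end{itemize}
\end{lem}

\begin{proof}
We have $\tr((H_0+\Omega')\Gamma)=|K|$ and $\Gamma(H_0+\Omega')\Gamma=\Gamma$, which give (\ref{e:sums}). They also give $0\preceq\Gamma H_0\Gamma\preceq\Gamma$, so $f_j=(\Gamma H_0\Gamma)_{jj}/\Gamma_{jj}\in[0,1]$. Part (b) is the formula for the inverse of a principal submatrix. Part (c) is the Sherman--Morrison formula, and the damping stays positive because $h/(1+h)<\omega_j$. In (d), the vector $y=H^{-1}g$ is supported on $\C$. Hence $g=(H_0+\Omega')y$ and $\Gamma g=y$.
\end{proof}

By (\ref{e:sums}), the average size of a move is governed by $\Gamma\Omega'\Gamma$, which changes with the selection. The next lemma enlarges $X$ slightly, so that this change is controlled by the error itself.

\begin{lem}
\label{l:closure}
(On enlarging the set of gradients). For every $X$ there are matrices $\bar X,J\in\mathbb{R}^{\mu\times\mu}$ and $U$ such that $X=\bar XU$, $\|U\|\le1$, $\|J\|\le2$, and:
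\begin{equation}
\label{e:closure1}
\tr V(\bar X)\le\tfrac43\tr V(X),\qquad\|V(\bar X)\|\le\tfrac43\|V(X)\|
\end{equation}
Furthermore, for every selection, the error $E=\bar X^\top(\Gamma-H^{-1})\bar X$ satisfies:
\begin{equation}
\label{e:closure2}
\bar X^\top\Gamma\Omega'\Gamma\bar X\preceq V(\bar X)+\tfrac12(EJ+J^\top E)
\end{equation}
\end{lem}

\begin{proof}
Let $T=2\Omega H^{-1}-I=I-2H_0H^{-1}$. It is similar to the symmetric matrix $2H^{-1/2}\Omega H^{-1/2}-I$, which has norm at most one. So the following series converges:
\begin{equation}
\Sigma=\sum_{i\ge0}4^{-i}\,T^iXX^\top(T^i)^\top=XX^\top+\tfrac14T\Sigma T^\top
\end{equation}
Set $\bar X=\Sigma^{1/2}$. Since $XX^\top\preceq\Sigma$ and $T\Sigma T^\top\preceq4\Sigma$, the matrices $U=\bar X^+X$ and $J=\bar X^+T\bar X$ satisfy $X=\bar XU$ and $T\bar X=\bar XJ$, with $\|U\|\le1$ and $\|J\|\le2$.

Put $Y=\Omega^{1/2}H^{-1}X$, $\bar Y=\Omega^{1/2}H^{-1}\bar X$ and $C=2\Omega^{1/2}H^{-1}\Omega^{1/2}-I$. Then $\|C\|\le1$ and $\Omega^{1/2}H^{-1}T=C\,\Omega^{1/2}H^{-1}$, so that $\bar Y\bar Y^\top=\sum_i4^{-i}C^iYY^\top C^i$. As $V(X)=Y^\top Y$ and $V(\bar X)=\bar Y^\top\bar Y$, relation (\ref{e:closure1}) follows.

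Finally, with $\Theta=\Gamma-H^{-1}$, expanding the last expression in (\ref{e:sums}) gives:
\begin{equation}
\Gamma\Omega'\Gamma=H^{-1}\Omega H^{-1}+\tfrac12(\Theta T+T^\top\Theta)-\Theta H_0\Theta
\end{equation}
We drop the last term, conjugate by $\bar X$ and use $T\bar X=\bar XJ$ to obtain (\ref{e:closure2}).
\end{proof}

\begin{lem}
\label{l:barrier}
(On a two-sided barrier). For a symmetric $\mu\times\mu$ matrix $E$ and $u>\|E\|$, define:
\begin{equation}
R_i=(uI-E)^{-i}+(uI+E)^{-i}\quad(i=1,2),\qquad\Phi(E,u)=\tr R_1-\frac{2\mu}{u}
\end{equation}
\begin{itemize}
    \item[(a)] The matrices $R_1-2u^{-1}I$ and $R_2-2u^{-2}I$ are positive semidefinite, with traces $\Phi$ and $-\partial\Phi/\partial u$ respectively. Also, $\Phi\ge2\|E\|_F^2/u^3$.
    \item[(b)] Let $a=x^\top R_1x\le\frac12$ and $b=x^\top R_2x$. There is a number $b_0$ with $|b_0|\le b$ such that, for all $|\xi|\le1$, we have $\|E+\xi xx^\top\|<u$ and:
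    \begin{equation}
    \Phi(E+\xi xx^\top,u)\le\Phi(E,u)+\xi b_0+2\xi^2ab
    \end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Part (a) is checked on each eigenvalue $e$ of $E$. The function $y\mapsto y^{-i}$ is convex on $y>0$, and $(u-e)^{-1}+(u+e)^{-1}-2/u=2e^2/(u(u^2-e^2))$.

For (b), let $a_\pm=x^\top(uI\mp E)^{-1}x$ and $b_\pm=x^\top(uI\mp E)^{-2}x$. Since $|\xi|a_\pm\le\frac12$, both matrices $uI\mp(E+\xi xx^\top)$ are positive definite. By the Sherman--Morrison formula, the change in $\Phi$ equals:
\begin{equation}
\frac{\xi b_+}{1-\xi a_+}-\frac{\xi b_-}{1+\xi a_-}=\xi(b_+-b_-)+\xi^2\Big(\frac{a_+b_+}{1-\xi a_+}+\frac{a_-b_-}{1+\xi a_-}\Big)
\end{equation}
The last bracket is at most $2ab$, and we take $b_0=b_+-b_-$.
\end{proof}

\begin{thm}
\label{t:main}
(On the accuracy of extended classification influence). Let $H$ be positive definite, with damping $\Omega$ and effective dimension $d$. Let $X$ be any matrix with $\mu$ rows, and let $V=V(X)$. For every $s\ge1$ there is a selection with:
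\begin{equation}
|K|\le\lceil d+10^7s\rceil
\end{equation}
for which both of the following hold:
\begin{equation}
\label{e:op}
\|X^\top(\Gamma-H^{-1})X\|\le6\max\Big\{\sqrt{\frac{\|V\|\tr V}{s}},\ \frac{\tr V}{s}\Big\}
\end{equation}
\begin{equation}
\label{e:frob}
\|X^\top(\Gamma-H^{-1})X\|_F\le\frac{14\tr V}{\sqrt s}
\end{equation}
The selection is found by a deterministic procedure in at most $\mu^3+\mu$ moves. Each move takes standard matrix computations and one scalar convex minimization.
\end{thm}

\begin{proof}
Let $m=\lceil d+10^7s\rceil$ and $\gamma=m-d\ge10^7s$. If $m\ge\mu$, we keep all parameters and $\Omega'=\Omega$. If $V=0$, we take $K=\C$ and use Lemma \ref{l:moves}(d). Assume that neither is the case.

\medskip\noindent\emph{Normalization.} Set:
\begin{equation}
\tau_*=\tfrac43\tr V,\qquad\nu_*=\max\{\tfrac43\|V\|,\ \tau_*/s\},\qquad u_*=\sqrt{\tau_*\nu_*/s}
\end{equation}
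Take $\bar X,J,U$ from Lemma \ref{l:closure}, and divide $\bar X$ by $\sqrt{u_*}$. Relation (\ref{e:closure2}) remains true, and now $X=\sqrt{u_*}\,\bar XU$. With $\tau=\tau_*/u_*$ and $\nu=\nu_*/u_*$ we have:
\begin{equation}
\label{e:normal}
\tr V(\bar X)\le\tau,\qquad\|V(\bar X)\|\le\nu,\qquad\tau\nu=s,\qquad1\le\nu\le\tau
\end{equation}

\noindent\emph{The potential.} For a selection, define:
\begin{equation}
\begin{array}{ll}
E=\bar X^\top(\Gamma-H^{-1})\bar X,\qquad&W=\bar X^\top\Gamma\Omega'\Gamma\bar X\\[4pt]
\ell=\tr V(\bar X)+\tr(EJ),&\rho=d+\gamma/2-\tr(H_0\Gamma)
\end{array}
\end{equation}
Relation (\ref{e:closure2}) gives $\ell\ge\tr W\ge0$. When $\rho>0$, we put:
\begin{equation}
\label{e:potential}
\Psi=\min_{u\ge1,\ u>\|E\|}\Big\{u+\frac\nu\tau\,\Phi(E,u)\Big\}+\frac\ell\tau+\psi,\qquad\psi=\sqrt{\frac{\gamma}{2\rho}}
\end{equation}
The minimum is attained, because the expression in braces tends to infinity as $u\to\infty$ and, if $\|E\|\ge1$, as $u\downarrow\|E\|$. We start with all parameters and $\Omega'=\Omega$. There $E=0$ and $\rho=\gamma/2$, so $\Psi\le3$. We will prove the following claim.

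\begin{quote}
Suppose that $k=|K|>m$, $\rho>0$ and $\Psi\le4$. Then there is either a deletion which raises $\Psi$ by at most $\frac12\gamma^{1/2}(k-d)^{-3/2}$, or a relaxation which lowers $\Psi$ by at least $10\mu^{-3}$. In both cases $\rho$ remains positive.
\end{quote}

\noindent\emph{Consequences of $\Psi\le4$.} Let $u$ be a minimizer in (\ref{e:potential}), and let $\Phi,R_1,R_2$ be evaluated at $(E,u)$. The first term of $\Psi$ is at least one and the others are nonnegative. Therefore:
\begin{equation}
\label{e:invariants}
\|E\|<u\le4,\qquad\Phi\le3\tau/\nu,\qquad\tr W\le3\tau,\qquad\rho\ge\gamma/18
\end{equation}
Relation (\ref{e:closure2}) gives $\|W\|\le\nu+8\le9\nu$. Increasing $u$ cannot lower the expression in braces, so $-\partial\Phi/\partial u\le\tau/\nu$. By Lemma \ref{l:barrier}(a) and $u\ge1$:
\begin{equation}
\label{e:traces}
\tr(R_1W)\le6\tau+9\nu\cdot\frac{3\tau}\nu=33\tau,\qquad\tr(R_2W)\le6\tau+9\nu\cdot\frac\tau\nu=15\tau
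\end{equation}

\noindent\emph{Choice of a parameter.} Let $\sigma=\sum_{j\in K}\omega_j$. By (\ref{e:sums}), $\sigma=k-d-\gamma/2+\rho$. Since $k-d>\gamma$, we obtain:
\begin{equation}
\label{e:sigma}
\mu\ge\sigma\ge\frac{k-d}2+\rho,\qquad\text{and in particular}\quad\sigma\ge\frac\gamma2,\quad\sigma\ge\rho
\end{equation}
Put $x_j=\bar X^\top\Gamma e_j/\sqrt{\Gamma_{jj}}$. Then $x_jx_j^\top=\bar X^\top D_j\bar X$ and $\sum_j\omega_jx_jx_j^\top=W$. From (\ref{e:invariants}) and (\ref{e:traces}):
\begin{equation}
\sum_{j\in K}\omega_j\,x_j^\top(R_1+R_2+I)x_j\le51\tau
\end{equation}
Let $\eta=102\tau/\sigma$. The indices with $x_j^\top(R_1+R_2+I)x_j>\eta$ have total weight $\sum\omega_j$ less than $\sigma/2$. The same is true of the indices with $\omega_j<\sigma/(2\mu)$. We choose $j\in K$ outside both sets. Writing $x=x_j$, $a=x^\top R_1x$ and $b=x^\top R_2x$, we have:
\begin{equation}
\label{e:choice}
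a+b+\|x\|^2\le\eta\le\frac{204s}\gamma<\frac12,\qquad\omega_j\ge\frac\sigma{2\mu}\ge\frac1\mu
\end{equation}
Since $\omega_j>0$, this parameter belongs to the featurizer.

\medskip\noindent\emph{Effect of a move.} Both moves replace $\Gamma$ by $\Gamma+\xi D_j$, with $\xi=-1$ for the deletion and $\xi=h$ for a relaxation. They replace $E$ by $E+\xi xx^\top$, $\ell$ by $\ell+\xi x^\top Jx$, and $\rho$ by $\rho(1-\xi\varphi)$, where:
\begin{equation}
0\le\varphi=f_j/\rho\le18/\gamma\le\tfrac14
\end{equation}
So $\rho$ remains positive for $|\xi|\le1$. We bound the new minimum in (\ref{e:potential}) by using the old $u$. By Lemma \ref{l:barrier}(b) and $2ab\le\eta^2/2$, the first two terms of $\Psi$ increase by at most $\xi G_0+\xi^2\kappa$, where:
\begin{equation}
G_0=\frac{\nu b_0+x^\top Jx}\tau,\qquad\kappa=\frac{\nu\eta^2}{2\tau}=\frac{5202\,s}{\sigma^2}
\end{equation}
From (\ref{e:choice}) we get $|G_0|\le2\nu\eta/\tau=204\nu/\sigma$. As $\nu^2\le s$, this implies $G_0^2\le8\kappa$. For the third term we use $(1-y)^{-1/2}\le1+y/2+y^2$, which holds for $|y|\le\frac12$. Altogether:
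\begin{equation}
\label{e:step}
\Psi_{\rm new}-\Psi\le\xi G+\xi^2(\kappa+\psi\varphi^2),\qquad G=G_0+\frac{\psi\varphi}2
\end{equation}

\noindent\emph{Proof of the claim.} Let $L=\sqrt{2\sigma/\gamma}$. Relation (\ref{e:sigma}) gives $1\le L\le\mu$ and $1/\psi\le L$. If $\psi\varphi<4|G_0|$, then:
\begin{equation}
\label{e:second}
\kappa+\psi\varphi^2\le\kappa+\frac{16G_0^2}\psi\le129\kappa L
\end{equation}
We distinguish three cases.
\begin{itemize}
    \item If $\psi\varphi\ge4|G_0|$, then $G\ge\psi\varphi/4\ge\psi\varphi^2$. We delete $j$, and by (\ref{e:step}) $\Psi$ rises by at most $\kappa$.
    \item If $\psi\varphi<4|G_0|$ and $G\ge-\kappa$, we delete $j$. By (\ref{e:step}) and (\ref{e:second}), $\Psi$ rises by at most $130\kappa L$.
    \item If $\psi\varphi<4|G_0|$ and $G<-\kappa$, we relax $j$ by $h=1/(258\mu)$, which (\ref{e:choice}) allows. The change in $\Psi$ is at most $-h\kappa+129\mu h^2\kappa=-h\kappa/2\le-10\mu^{-3}$.
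\end{itemize}
In the first two cases, $\sigma\ge(k-d)/2$ and $\gamma\ge10^7s$ bound the increase by:
\begin{equation}
130\kappa L\le130\cdot5202\cdot4\,s\,\gamma^{-1/2}(k-d)^{-3/2}\le\tfrac12\gamma^{1/2}(k-d)^{-3/2}
\end{equation}
This proves the claim.

\medskip\noindent\emph{Conclusion.} We apply the claim while $|K|>m$. There is at most one deletion for each value of $k$, and the deletions together raise $\Psi$ by at most:
\begin{equation}
\sum_{k>m}\tfrac12\gamma^{1/2}(k-d)^{-3/2}\le\tfrac12\gamma^{1/2}\int_\gamma^\infty y^{-3/2}\,dy=1
\end{equation}
Hence $\Psi\le4$ throughout. As $\Psi\ge0$, there are fewer than $\mu^3$ relaxations, and the procedure reaches $|K|=m$. The bounds (\ref{e:invariants}) use only $\Psi\le4$, so they hold for the final selection. With Lemma \ref{l:barrier}(a) they give $\|E\|\le4$ and $\|E\|_F^2\le96\tau/\nu$.

Finally, $X^\top(\Gamma-H^{-1})X=u_*U^\top EU$. Its spectral norm is at most $4u_*$, which gives (\ref{e:op}). Its squared Frobenius norm is at most $96u_*^2\tau/\nu=96\tau_*^2/s$, which gives (\ref{e:frob}).
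\end{proof}

When $H_0=0$, the matrix $\Gamma$ is diagonal and (\ref{e:op}) is the sparsification theorem of [5][6], up to the constant. Theorem \ref{t:main} says that inserting an arbitrary inverse Hessian between the gradients costs $d$ further parameters, a number which does not depend on the accuracy.

\section{On influence values and their signs}

We now choose $X$ in three ways. Throughout, $0<\varepsilon\le1$.

\begin{cor}
\label{c:shrink}
(On reducing the error of classification influence).
\begin{itemize}
    \item[(a)] If $\Delta=\Delta(X)\ne0$ and $r=\tr\Delta/\|\Delta\|$, there is a selection with $|K|\le d+O(r/\varepsilon^2)$ and $\|X^\top(\Gamma-H^{-1})X\|\le\varepsilon\|\Delta\|$.
    \item[(b)] For every subspace of dimension $r\ge1$, there is a selection with $|K|\le d+O(r/\varepsilon^2)$ such that, whenever $g_{z_t}$ and $g_{z_p}$ lie in the subspace:
    \begin{equation}
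    \label{e:pair}
    |I_{loss}^{(K)}(z_t,z_p)-I_{loss}(z_t,z_p)|\le\varepsilon\sqrt{v(g_{z_t})\,v(g_{z_p})}
    \end{equation}
\end{itemize}
\end{cor}

\begin{proof}
Take $s=36r/\varepsilon^2$ in (\ref{e:op}). For (a), use $V(X)\preceq\Delta$ from Lemma \ref{l:schur}. For (b), the vectors with $v(g)=0$ cause no error, by Lemma \ref{l:moves}(d). Let the columns of $X$ be a basis of a complement of these vectors within the subspace, chosen so that $V(X)=I$.
\end{proof}

Dividing (\ref{e:pair}) by $|I_{loss}(z_t,z_p)|$ bounds the distance from one of the ratio studied in Theorem 1 of [1]. By Lemma \ref{l:schur}, $v(g_z)$ is at most the error which classification influence makes on the self-influence of $z$. So when the hypotheses of [1] hold, the corollary multiplies an already small error bound by $\varepsilon$. When they fail, the error is still at most $\varepsilon$ times the geometric mean of the two self-influences.

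\begin{cor}
\label{c:mean}
(On mean square accuracy and signs). Let $g,g'$ be independent random vectors with finite second moments. There is a selection, depending only on their distributions and on $H$ and $\Omega$, with $|K|\le d+O(1/\varepsilon^2)$ and:
\begin{equation}
\label{e:mean}
\E\big[(g^\top(\Gamma-H^{-1})g')^2\big]\le\varepsilon^2\,\E v(g)\,\E v(g')
\end{equation}
In particular, let $z_t,z_p$ be independent random points. There is a selection of this size such that, for every $c>0$, the following event has probability at most $\varepsilon^2/c^2$: the value $|I_{loss}(z_t,z_p)|$ exceeds $c$ times the geometric mean of the two self-influences, and $I_{loss}^{(K)}(z_t,z_p)$ has a different sign.
\end{cor}

\begin{proof}
If $\E v(g)$ or $\E v(g')$ vanishes, take $K=\C$ and use Lemma \ref{l:moves}(d). Otherwise let $X=(X_1\ X_2)$, where $X_1X_1^\top=\E[gg^\top]/\E v(g)$ and $X_2$ is defined likewise from $g'$. Then $\tr V(X)=2$. By independence, the left side of (\ref{e:mean}) equals $\E v(g)\,\E v(g')\,\|X_1^\top(\Gamma-H^{-1})X_2\|_F^2$. This block occurs twice in the matrix of (\ref{e:frob}), so $s=392/\varepsilon^2$ suffices.

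For the second statement, scale each nonzero gradient to have self-influence one. Then $v\le1$ by Lemma \ref{l:schur}, and Markov's inequality applied to (\ref{e:mean}) finishes the proof.
\end{proof}

The size of $K$ here does not depend on the number of points, and the test gradients need not lie in the span of the training gradients.

\begin{cor}
\label{c:uniform}
(On uniform accuracy for damped curvature). Let $H=F+\lambda I$ with $F\succeq0$, and put:
\begin{equation}
P=F(F+\lambda I)^{-1},\qquad d'=\tr(P-P^2)\le d_\lambda,\qquad\nu'=\|P-P^2\|\le\tfrac14
\end{equation}
There is a selection which satisfies (\ref{e:hu}) and has:
\begin{equation}
\label{e:uniform}
|K|\le\mu_\C+d_\lambda+O\Big(1+\frac{d'\max\{\nu',\varepsilon\}}{\varepsilon^2}\Big)
\end{equation}
\end{cor}

\begin{proof}
Take $X=F^{1/2}$, so that $V(X)\preceq\lambda F(F+\lambda I)^{-2}=P-P^2$. Apply (\ref{e:op}) with $s=\max\{1,36d'\max\{\nu',\varepsilon\}/\varepsilon^2\}$, and use (\ref{e:dlambda}). Every $g$ in the range of $F$ equals $Xy$ for some $y$ with $\|y\|^2=g^\top F^+g$.
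\end{proof}

The term $\mu_\C$ disappears if we do not insist on retaining a classifier. The bound (\ref{e:uniform}) is then never of larger order than the $O(1+d_\lambda/\varepsilon^2)$ of [4][6], and it can be much smaller. Suppose that $F$ has $k$ eigenvalues of size at least $k\lambda/\varepsilon$, and that the others sum to at most $\varepsilon\lambda$. Then $d'\le2\varepsilon$ and $\nu'\le\varepsilon$. So $k+O(1)$ parameters suffice, whatever the eigenvectors are, where the earlier bounds give $O(k/\varepsilon^2)$.

\section{On the optimality of the number of parameters}

Every extended classification influence has the form $-X_K^\top MX_K$ for some matrix $M$. The next theorem allows $M$ to be arbitrary, with full knowledge of $H$ and $X$.

\begin{thm}
\label{t:lower}
(On the number of parameters that is necessary). Let $k\ge0$ and $q\ge1$ be integers, and let $0<\varepsilon\le1/15$. There is a matrix $X$ such that, for $H=XX^\top+I$, $\Omega=I$, $\C=\emptyset$ and $V=V(X)$:
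\begin{equation}
\label{e:instance}
k-1\le d\le k+2q,\qquad\tfrac29\le\|V\|\le\tfrac14,\qquad\tfrac29q\le\tr V\le3q
\end{equation}
and such that every set $K$ and matrix $M$ with $\|X^\top H^{-1}X-X_K^\top MX_K\|\le\varepsilon$ satisfy:
\begin{equation}
|K|\ge d+\frac q{72\varepsilon^2}
\end{equation}
\end{thm}

\begin{proof}
Let $l=\lceil\varepsilon^{-2}\rceil$, and let $X_*$ be the $l\times(l+1)$ matrix with rows $(e_0+e_j)^\top/\sqrt l$ for $j=1,\ldots,l$. Let $X$ be block diagonal, with one block $\sqrt{k+1}\,I_k$ and $q$ copies of $X_*$.

Each eigenvalue $y$ of $XX^\top$ contributes $y/(1+y)$ to $d$, and gives an eigenvalue $y/(1+y)^2$ of $V$. The first block contributes between $k-1$ and $k$ to $d$, and at most one to $\tr V$. The matrix $Y=X_*^\top X_*$ has trace $2$ and norm $1+1/l\le2$. This gives (\ref{e:instance}).

Put $P=X^\top H^{-1}X=(I+X^\top X)^{-1}X^\top X$. If $X_Kw=0$, the hypothesis forces $\|Pw\|\le\varepsilon\|w\|$. On the first block, $P$ is a multiple of the identity by a factor of at least $\frac12$. So $K$ contains all $k$ parameters of that block.

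Now let $K_*$ be the part of $K$ in one copy of $X_*$, and take $w=e_0-\sum_{j\in K_*}e_j$ in that copy. Then $X_Kw=0$ and $Yw=l^{-1}\sum_{j\notin K_*}(e_0+e_j)$. Hence:
\begin{equation}
\varepsilon\sqrt{1+|K_*|}\ge\|Pw\|\ge\frac{\|Yw\|}3\ge\frac{1-|K_*|/l}3
\end{equation}
Either $|K_*|\ge l/2$, or the right side is at least $\frac16$. In both cases $|K_*|\ge1/(36\varepsilon^2)-1$. Summing over the blocks and using $k\ge d-2q$, we get $|K|\ge d+q(1/(36\varepsilon^2)-3)$. The theorem follows because $1/(72\varepsilon^2)\ge3$.
\end{proof}

On these instances Theorem \ref{t:main} gives $d+O(q/\varepsilon^2)$. Since $k$ is arbitrary, the coefficient of $d$ cannot be lowered, and the second term has the right order. The case $q=1$ shows the same for (\ref{e:frob}), since the Frobenius norm dominates the spectral norm.

The instances are learning problems. If $X$ has columns $x_1,\ldots,x_N$, train ridge regression, with loss $\frac12(\theta^\top x-y)^2+\frac12\|\theta\|^2$, on the $2N$ points $(\sqrt N x_i,\pm1)$. Then $\hat\theta=0$, the Hessian is $XX^\top+I$, and the gradients are $\mp\sqrt Nx_i$.

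The coefficient one also matters outside learning. Li and Schild [11] show that a weighted graph with $r+1$ terminals has a reweighted minor with $O(r\log r/\varepsilon^2)$ edges that preserves the electrical energy of all demands on the terminals to a factor $1\pm\varepsilon$. Theorem \ref{t:main} removes the logarithm.

\begin{cor}
\label{c:graph}
(On graph minors). Let a connected weighted graph have $n$ vertices and Laplacian $L$. Let $\mathcal{U}$ be a subspace of dimension $r\ge1$ orthogonal to the all-ones vector, and let $0<\varepsilon\le1$. There is a connected reweighted spanning subgraph with $n-1+O(r/\varepsilon^2)$ edges, whose Laplacian $L'$ satisfies:
\begin{equation}
|y^\top L'^+y-y^\top L^+y|\le\varepsilon\,y^\top L^+y\qquad\text{for all }y\in\mathcal{U}
\end{equation}
If $\mathcal{U}$ consists of the demands on $r+1$ terminals, a reweighted minor with $O(r/\varepsilon^2)$ edges has the same property.
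\end{cor}

\begin{proof}
The parameters are the edges, and $\C=\emptyset$. Let $N$ be the edge-vertex incidence matrix and $\Omega$ the diagonal matrix of resistances, so that $L=N^\top\Omega^{-1}N$. Let the columns of $Z$ be a basis of $\mathbf{1}^\perp$ whose first $r$ members span $\mathcal{U}$, with $Z^\top L^+Z=\operatorname{diag}(I_r,n^{-1}I)$. For a large number $\alpha$, take $H_0=\alpha NN^\top$ and $X=\alpha NZ$. Then $d\le\operatorname{rank}H_0=n-1$.

A selection defines a subgraph with resistances $\Omega'$ and Laplacian $L'$. The Woodbury identity and the relation $H\Omega^{-1}N=N(I+\alpha L)$ give:
\begin{equation}
\begin{array}{c}
X^\top\Gamma X=\alpha Z^\top Z-Z^\top(L'+\alpha^{-1}I)^{-1}Z\\[4pt]
V(X)=Z^\top L(L+\alpha^{-1}I)^{-2}Z\preceq Z^\top L^+Z
\end{array}
\end{equation}
So $\|V(X)\|\le1$ and $\tr V(X)\le2r$. Theorem \ref{t:main} with $s=288r/\varepsilon^2$ yields a subgraph of the stated size for which:
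\begin{equation}
\label{e:graph}
\big\|Z^\top\big((L'+\alpha^{-1}I)^{-1}-(L+\alpha^{-1}I)^{-1}\big)Z\big\|\le\varepsilon/2
\end{equation}
If the subgraph were disconnected, $(L'+\alpha^{-1}I)^{-1}$ would have eigenvalue $\alpha$ on $\mathbf{1}^\perp$. This contradicts (\ref{e:graph}) for large $\alpha$. Since $\Omega'\preceq\Omega$ and there are finitely many connected subgraphs, the spectral gap of $L'$ is bounded below independently of $\alpha$. On $\mathbf{1}^\perp$, the two inverses in (\ref{e:graph}) therefore differ from $L'^+$ and $L^+$ by amounts that tend to zero as $\alpha\to\infty$. Taking $\alpha$ large enough proves the first statement.

For the second, repeatedly delete loops and non-terminal leaves, and merge the two edges at any non-terminal vertex of degree two, adding their resistances. These operations produce a connected minor and preserve all energies of terminal demands. They do not increase the number of edges minus the number of vertices, which is $O(r/\varepsilon^2)$. At the end every non-terminal vertex has degree at least three, so $O(r/\varepsilon^2)$ edges remain.
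\end{proof}

\section{Discussion}

The accuracy of influence functions on few parameters does not require the dominant eigenvectors of the inverse Hessian to lie in the classifier. Once the classifier may be extended and the damping adjusted, the number of parameters is the effective dimension plus a term that depends on the accuracy and the gradients. In the worst case this is best possible.

The result has limits. The selection procedure uses the full Hessian and the gradients, or their second moments, whereas the projections of [4] are oblivious. The saving is therefore in storing and evaluating influence values after a selection has been made. If the Hessian has few eigenvalues near its damping level, $d$ is close to $\mu$ and there is little to save. We have not optimized the constant $10^7$, which is too large to guide practice. Finally, we compare with the standard influence function and make no claim about actual retraining. Finding a selection of the same size from a limited number of Hessian-vector products remains open.

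\section*{References}

\small

\noindent[1] M. Kounavis, O. Dia and I. Ramazanli, ``On Influence Functions, Classification Influence, Relative Influence, Memorization and Generalization'', arXiv:2305.16094, 2023.

\smallskip\noindent[2] P. W. Koh and P. Liang, ``Understanding Black-box Predictions via Influence Functions'', ICML, 2017.

\smallskip\noindent[3] F. R. Hampel, ``The influence curve and its role in robust estimation'', Journal of the American Statistical Association, 69(346):383--393, 1974.

\smallskip\noindent[4] P. Hu, Y. Hu, J. W. Ma and H. Zhao, ``A Unified Theory of Random Projection for Influence Functions'', arXiv:2602.10449, 2026.

\smallskip\noindent[5] J. Batson, D. A. Spielman and N. Srivastava, ``Twice-Ramanujan Sparsifiers'', SIAM Journal on Computing, 41(6):1704--1721, 2012.

\smallskip\noindent[6] M. B. Cohen, J. Nelson and D. P. Woodruff, ``Optimal Approximate Matrix Product in Terms of Stable Rank'', ICALP, 2016.

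\smallskip\noindent[7] M. Derezi\'nski, B. Bartan, M. Pilanci and M. W. Mahoney, ``Debiasing Distributed Second Order Optimization with Surrogate Sketching and Scaled Regularization'', NeurIPS, 2020.

\smallskip\noindent[8] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk and R. J. Tibshirani, ``Asymptotics of the Sketched Pseudoinverse'', arXiv:2211.03751.

\smallskip\noindent[9] E. Romanov, F. Zhang and M. Pilanci, ``Newton Meets Marchenko-Pastur: Massively Parallel Second-Order Optimization with Hessian Sketching and Debiasing'', arXiv:2410.01374.

\smallskip\noindent[10] M. Mutn\'y, M. Derezi\'nski and A. Krause, ``Convergence Analysis of Block Coordinate Algorithms with Determinantal Sampling'', AISTATS, 2020.

\smallskip\noindent[11] H. Li and A. Schild, ``Spectral Subspace Sparsification'', FOCS, 2018.

\smallskip\noindent[12] G. Bravo-Hermsdorff and L. M. Gunderson, ``A Unifying Framework for Spectrum-Preserving Graph Sparsification and Coarsening'', NeurIPS, 2019.

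\smallskip\noindent[13] Z. Allen-Zhu, Z. Liao and L. Orecchia, ``Spectral Sparsification and Regret Minimization Beyond Matrix Multiplicative Updates'', STOC, 2015.

\smallskip\noindent[14] L. C. Lau, R. Wang and H. Zhou, ``Spectral Sparsification by Deterministic Discrepancy Walk'', SOSA, 2025.

\smallskip\noindent[15] B. Hassibi and D. G. Stork, ``Second Order Derivatives for Network Pruning: Optimal Brain Surgeon'', NIPS, 1992.

\end{document}
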